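\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{definition}[lem]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{Can Two Gradient Steps Show That Public Pretraining Is Necessary?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganesh et al.\ proved that there is a learning task on which $p$ public examples alone, or $p^2$ private examples alone, leave constant excess loss, while public pretraining followed by private fine-tuning reaches $\widetilde O(1/p)$. Their proof rests on a fingerprinting-code lower bound and on tracking noisy gradient descent through a non-convex landscape. We give an elementary, self-contained proof of the same theorem with a different task. In our task a good model must point to some element of a large hidden set. One public example supplies such an element, but a private algorithm can neither reveal the elements it has seen nor guess the others. The loss is convex and unconstrained, and training consists of one public gradient step and one private gradient step, both in closed form. The resulting excess loss is $O(1/p)$. The same argument covers out-of-distribution public data.
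\end{abstract}

\section{Introduction}\label{sec:intro}

Differential Privacy (DP) \cite{DMNS} limits how much a trained model can reveal about any one training example. Models trained from scratch under this constraint often lose much of their accuracy, and pretraining on public data often wins most of it back. It is natural to ask whether a better private algorithm could do as well without the public data.

Ganesh, Haghifam, Nasr, Oh, Steinke, Thakkar, Thakurta, and Wang \cite{GHN} showed that in general it cannot. Their main theorem gives a task on which every algorithm that uses only one of the two datasets fails, whereas gradient descent on the public data followed by DP-SGD on the private data succeeds. Their model has two blocks of parameters. The first is hard to learn privately, and the second is hard to learn from few examples. Both blocks are mean estimation problems, so the proof needs the tools in the middle column of Table~\ref{tab:compare}.

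\begin{table}[h]
\centering\small
\begin{tabular}{lp{6.4cm}p{4.9cm}}
\toprule
 & proof in \cite{GHN} & this proof\\
\midrule
private lower bound & fingerprinting codes, and a reduction from empirical to population loss & definition of DP and a union bound\\
public lower bound & minimax bound for mean estimation & a rare event is not observed\\
pretraining & vector Azuma inequality to land in a basin & deterministic guarantee\\
fine-tuning & convergence of DP-SGD, uniform stability, and confinement of all iterates & one step and one variance\\
excess loss achieved & $\widetilde O(1/p)$ & $O(1/p)$\\
\bottomrule
\end{tabular}
\caption{What each proof uses. Dimensions, sample sizes, and privacy parameters are the same.}
\label{tab:compare}
\end{table}

In this paper, we keep the two blocks and change what the first one asks for. Mean estimation has a single correct answer, to which each example contributes very little, and it takes a fingerprinting argument to show that this answer leaks information. We use a problem with many correct answers, where \emph{each example is itself a correct answer}. Then pretraining has no sampling error to control. Moreover, an algorithm can only succeed by giving away one of its examples, which is exactly what privacy forbids. An $\ell_1$ penalty turns this problem into a convex loss.

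\mypar{Main contributions}
In Section~\ref{sec:construct}, we construct the task and state the main theorem of \cite{GHN} (Theorem~2.1 there and here), followed by its out-of-distribution version. We obtain both with explicit constants, a convex loss, and no logarithmic factors. The complete proofs are in Appendix~\ref{app:proofs} and rely on no outside results.

\subsection{Other Related Work}

Several parts of our design come from \cite{GHN}: the two blocks on different scales, the single public step, and the zeroing of the second block to create a distribution shift. Appendix~D of that paper also adds two convex losses, but needs either a bounded constraint set or many public steps. Its private lower bounds come from \cite{BST14}, which builds on the fingerprinting codes of \cite{BUV14}. We know of no other proof of the theorem.

The closest antecedent of our private lower bound is due to Raskhodnikova, Sivakumar, Smith, and Swanberg \cite{RSSS}. To get tight bounds for private sampling, they show that even outputting a point in the support of an unknown distribution is hard. Their proof uses Poissonization, privacy amplification, and symmetrization. We need only a crude form of this fact, and a support with product structure lets us prove it directly. Comparing with a run in which one example is replaced is the usual privacy step in tracing arguments \cite{BUV14,BNSV15}. Our public lower bound is the classical two-point method of Le Cam. What we add is a convex encoding of support finding that one gradient step solves, and the resulting proof of the separation.

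In the other direction, \cite{LLHR,UMBGA,STU} give settings where combining the two datasets is essentially no better than discarding the private data or treating everything as private. These results concern mean estimation, linear regression, or the worst case over a class of convex losses, so they leave room for a particular convex loss such as ours.

\subsection{Background on differential privacy and DP-SGD}

\begin{definition}[Differential Privacy \cite{DMNS}]
Two datasets in $\calD^n$ are \emph{neighbors} if they agree in all but at most one position. A randomized map $\calA:\calD^n\to\calC$ is $(\eps,\delta)$-DP if $\Pr[\calA(D)\in E]\le e^\eps\Pr[\calA(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

Randomized post-processing of the output preserves this inequality.

Given a loss $\ell:\calC\times\calD\to\R$ and a distribution $\tau$ on $\calD$, the population loss is $\calL(\theta)=\E_{d\sim\tau}[\ell(\theta;d)]$. The \emph{risk} of an algorithm is its expected excess loss,
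\[
\Risk(\calA,\tau)=\E_{D\sim\tau^n,\ \theta\sim\calA(D)}[\calL(\theta)]-\min_{\theta\in\calC}\calL(\theta).
\]
We write $\ell(\theta;D)$ for the average loss on $D$. A gradient step of size $\eta$ maps $\theta$ to $\theta-\eta\nabla\ell(\theta;D)$. As in \cite{GHN}, a step of DP-SGD is a gradient step plus noise $N(0,\sigma^2\mathbb I)$, with $\sigma$ large enough for privacy. We calibrate the noise with the Gaussian mechanism (see \cite{DR14}), and recall its standard proof in the case we need.

\begin{lem}\label{lem:gauss}
Let $p\ge1$, and suppose $\|f(D)-f(D')\|_2\le\Delta$ for all neighbors $D,D'$. If $\sigma=3\sqrt p\,\Delta$, then $f(D)+N(0,\sigma^2\mathbb I)$ is $(1,2^{-p})$-DP.
\end{lem}
\begin{proof}
Let $\mu=\|f(D)-f(D')\|_2/\sigma\le1/(3\sqrt p)$. On input $D$, the log-ratio of the two output densities is distributed as $\mu^2/2+\mu G$ with $G\sim N(0,1)$. It is at most $1$ unless $G>\frac32\sqrt p$, which has probability at most $e^{-9p/8}\le2^{-p}$.
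\end{proof}

\section{Necessity of public pretraining}\label{sec:construct}

We first treat public and private examples with a common distribution, and turn to distribution shift in Section~\ref{sec:ood}.

\subsection{Pretraining on in-distribution public data}

Fix an integer $p\ge1$. There are $p$ public examples and $p^2$ private examples, all drawn independently from an unknown $\tau$. Writing $B_m(0,r)$ for the Euclidean ball of radius $r$ in $\R^m$, the model space and data domain are
\[
\calC=\R^{p^4}\times\R^p,\qquad \calD=B_{p^4}(0,1)\times B_p(0,r).
\]
The theorem of \cite{GHN} asserts that a suitable radius $r>0$, loss $\ell$, and family of distributions $\calT$ exist. We take $r=1$.

\subsection{Construction}\label{sec:construction}

For a model $\theta\in\calC$, let $w\in\R^{p^4}$ be its first block and let $z\in\R$ be the first coordinate of its second block. For an example $d\in\calD$, define $x\in\R^{p^4}$ and $y\in\R$ in the same way. The loss ignores the other $p-1$ coordinates, and our distributions set them to zero. We arrange the coordinates of $\R^{p^4}$ as the cells of a grid with $p^3$ rows and $p$ columns, with basis vectors $\mathbf e_{i,j}$. Throughout,
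\[
\gamma:=\frac1{2p}.
\]

\mypar{The distributions}
A function $s:[p^3]\to[p]$ \emph{marks} one cell $(i,s(i))$ in each row. For such an $s$ and for $v\in\{-1,0,1\}$, an example from $\tau_{s,v}$ is
\[
x=\mathbf e_{I,s(I)},\qquad y=vB,
\]
where $I$ is a uniformly random row and $B\sim\mathrm{Bernoulli}(\gamma)$ is independent of $I$. So every example shows one marked cell, and an occasional example also shows $v$. Let $\calT$ be the set of all $\tau_{s,v}$.

\mypar{The loss function}
We use the convex loss
\begin{equation}\label{eq:loss}
\ell(\theta;d):=\max\Big\{1,\frac{\|w\|_1}{p^4}\Big\}-\frac{\langle w,x\rangle}{p}+\frac{(z-y)^2}{\gamma^2}.
\end{equation}
Under $\tau_{s,v}$, the first two terms have expectation
\[
F_s(w):=\max\Big\{1,\frac{\|w\|_1}{p^4}\Big\}-\frac1{p^4}\sum_{i=1}^{p^3}w_{i,s(i)}.
\]
This is nonnegative, and it vanishes whenever $w$ is $p^4$ times a probability vector on the marked cells. The last term of \eqref{eq:loss} has expectation $(z/\gamma-v)^2$ plus a constant, because $\E[y]=\gamma v$. Hence
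\begin{equation}\label{eq:excess}
\calL(\theta)-\min\calL=F_s(w)+(z/\gamma-v)^2.
\end{equation}
A good model must therefore put its weight on marked cells, no matter which ones, and it must identify $v$.

\subsection{Analysis}

\begin{thm}\label{thm:main}
For every integer $p\ge1$, the loss $\ell$ and family $\calT$ above have the following properties.
\begin{enumerate}
\item[(1)] Let $\delta=o(1/p^2)$. For every $(1,\delta)$-DP algorithm $\calA_{priv}:\calD^{p^2}\to\calC$ and every algorithm $\calA_{pub}:\calD^p\to\calC$, there is a single $\tau\in\calT$ with
\[
\Risk(\calA_{priv},\tau)=\Omega(1)\qquad\text{and}\qquad\Risk(\calA_{pub},\tau)=\Omega(1).
\]
Explicitly, both risks are at least $1/8$ if $p\ge32$ and $\delta\le1/(8p^2)$, and at least $2^{-p-2}$ for the finitely many remaining $p$.
\item[(2)] There is an algorithm $\calA_{mixed}:\calD^{p+p^2}\to\calC$ that takes one gradient step on the first $p$ examples and then one step of DP-SGD on the last $p^2$ examples. The second step is $(1,\delta)$-DP for every $\delta\ge2^{-p}$, and
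\[
\Risk(\calA_{mixed},\tau)\le 345/p\qquad\text{for every }\tau\in\calT.
\]
\end{enumerate}
\end{thm}

By \eqref{eq:excess}, the model $\theta=0$ has excess loss at most $2$. So either dataset alone gains only a constant factor over using no data, while the two together gain a factor of order $p$. We outline the argument here and give it in full in Appendix~\ref{app:main}.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
If $F_s(w)$ is small, then a cell drawn with probability proportional to $|w_{i,j}|$ is likely to be marked. A private algorithm sees at most $p^2$ of the $p^3$ rows. Privacy makes it unlikely to choose one of those rows, and in any other row it hits the mark with probability $1/p$. Averaging gives an $s$ on which it fails for all three values of $v$. We are then free to choose $v$ against the public algorithm, which at least half the time sees only $y=0$. This gives (1).

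For (2), the public gradient at the origin moves $w$ along an average of marked cells, so one long step nearly minimizes $F_s$. A private step of size $\gamma^2/2$ then sets $z$ to the noisy private average of $y$, wherever $z$ was before. This step is too short to disturb $w$ appreciably.
\end{proof}

\subsection{Pretraining on out-of-distribution public data}\label{sec:ood}

Now let the private examples come from $\tau_{s,v}$ and the public examples from $\tau_{s,0}$. All risks are measured with the population loss of $\tau_{s,v}$.

\begin{thm}\label{thm:ood}
For all integers $p\ge1$ and $n_{pub}\ge1$, both parts of Theorem~\ref{thm:main} hold for the family of pairs $(\tau_{pub},\tau_{priv})=(\tau_{s,0},\tau_{s,v})$, when $\calA_{pub}$ and $\calA_{mixed}$ receive $n_{pub}$ public examples in place of $p$.
\end{thm}

This contains Theorem~2.2 of \cite{GHN}, which assumes $n_{pub}\ge p$. No amount of shifted public data is enough by itself, yet a single public example is enough for pretraining. The proof is in Appendix~\ref{app:ood}.

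\mypar{Gradient clipping}
Like \cite{GHN}, we calibrate the noise to differences of per-example gradients. To use the clipped form of DP-SGD instead, add a second public step of size $\gamma^2/2$. It keeps $\|w\|_1<p^4$ and puts $z$ in $[-1,1]$, so every per-example gradient then has norm at most $5/\gamma^2$. Clipping at this norm changes nothing, and the noise calibrated to it ($\Delta=5/p^2$ in Lemma~\ref{lem:gauss}) still gives risk $O(1/p)$.

\section{Discussion}

The separation of \cite{GHN} needs neither fingerprinting codes nor an analysis of an optimization trajectory, and it holds for an unconstrained convex loss with two gradient steps. The simplification comes from the choice of task, which the theorem leaves free. We have not reanalyzed the particular loss of \cite{GHN} or reproved the lower bound for private mean estimation. That loss is bounded and was designed to model the selection of a basin in a deep network. Ours is unbounded and has a large convex set of minimizers, so it gives no evidence for or against the basin hypothesis.

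Our task does point to another way that pretraining can help. The first phase of training may be easiest to complete by copying a few examples, which is permitted only when they are public. It would be interesting to know how much of the gain seen in practice arises in this way.

\appendix

\section{Missing Details from Section~\ref{sec:construct}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $I_k$ and $B_k$ for the row and the Bernoulli variable of the $k$th example.

\mypar{Proof of (1) for $\calA_{priv}$}
Post-process the output of $\calA_{priv}$ by drawing a cell $(I^*,J^*)$, choosing $(i,j)$ with probability $|w_{i,j}|/\|w\|_1$ (uniformly if $w=0$). Let $h$ be the probability, given $w$ and $s$, that this cell is marked. Then $\sum_i w_{i,s(i)}\le h\|w\|_1$, so
\[
F_s(w)\ \ge\ (1-h)\max\{1,\|w\|_1/p^4\}\ \ge\ 1-h.
\]
Let $H(s,v)$ be the overall probability that the cell is marked when the data come from $\tau_{s,v}$. By \eqref{eq:excess},
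\begin{equation}\label{eq:hit}
\Risk(\calA_{priv},\tau_{s,v})\ge1-H(s,v).
\end{equation}

Now fix $v$ and draw $s$ uniformly at random. There are two ways to hit a marked cell.
\begin{itemize}
\item \emph{In a row that was seen.} If the $k$th example is replaced by $0\in\calD$, the chosen row is independent of $I_k$, and so equals $I_k$ with probability $1/p^3$. Applying the DP inequality for each fixed dataset and averaging gives $\Pr[I^*=I_k]\le e/p^3+\delta$ in the original run.
\item \emph{In a row that was not seen.} Given the dataset and the chosen cell, the values of $s$ outside $\{I_1,\dots,I_{p^2}\}$ are still uniform on $[p]$. So this case has probability at most $1/p$.
\end{itemize}
A union bound gives
\[
\E_s[H(s,v)]\le p^2\Big(\frac e{p^3}+\delta\Big)+\frac1p\le\frac4p+p^2\delta.
\]
If $p\ge32$ and $\delta\le1/(8p^2)$, this is at most $1/4$. Summing over the three values of $v$, some $s$ has $\sum_vH(s,v)\le3/4$. For this $s$, \eqref{eq:hit} gives
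\begin{equation}\label{eq:priv}
\Risk(\calA_{priv},\tau_{s,v})\ge\tfrac14\qquad\text{for every }v\in\{-1,0,1\}.
\end{equation}

\mypar{Proof of (1) for $\calA_{pub}$}
Fix any $s$ and any algorithm $\calA$ that takes $n$ examples. The event $B_1=\dots=B_n=0$ has probability $(1-\gamma)^n$. Conditioned on it, the dataset has law $\tau_{s,0}^n$, whatever $v$ is. Let $Z$ be the value of $z/\gamma$ that $\calA$ outputs on a dataset with this law. By \eqref{eq:excess}, $\Risk(\calA,\tau_{s,v})\ge(1-\gamma)^n\,\E[(Z-v)^2]$. For distinct integers $v,v'$ we always have $(Z-v)^2+(Z-v')^2\ge1/2$. Hence
\begin{equation}\label{eq:pub}
\Risk(\calA,\tau_{s,v})\ge\tfrac14(1-\gamma)^n\qquad\text{for all but at most one }v.
\end{equation}
Since $(1-\gamma)^p\ge1-p\gamma=1/2$, this bound is at least $1/8$ for $\calA_{pub}$. Choosing $s$ from \eqref{eq:priv} and then $v$ from \eqref{eq:pub} makes both risks at least $1/8$.

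If $p<32$ or $\delta>1/(8p^2)$, take any $s$ and apply \eqref{eq:pub} to both algorithms. Each excludes at most one of the three values of $v$, and a remaining value makes both risks at least $\frac14(1-\gamma)^{p^2}\ge2^{-p-2}$.

\mypar{Proof of (2)}
Let bars denote averages over a dataset. Wherever $\|w\|_1<p^4$, the first term of \eqref{eq:loss} is locally constant, and a gradient step of size $\eta$ is
\[
(w,z)\ \longmapsto\ \Big(w+\frac\eta p\,\bar x,\ \ z-\frac{2\eta}{\gamma^2}(z-\bar y)\Big).
\]
The algorithm starts at $\theta=0$ and takes a public step of size $(1-\gamma)p^5$. This gives $w=(1-\gamma)p^4\,\bar x_{pub}$. For data from $\tau_{s,v}$, the average $\bar x_{pub}$ is a probability vector, so $\|w\|_1<p^4$ still holds. The algorithm then takes a private step of size $\gamma^2/2$ and adds noise $\xi\sim N(0,\sigma^2\mathbb I)$ with $\sigma=9p^{-3/2}$. Its output is $(w'+\xi_w,\ z'+\xi_z)$, where
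\[
w'=(1-\gamma)p^4\,\bar x_{pub}+\gamma^3\,\bar x_{priv},\qquad z'=\bar y_{priv}.
\]

\emph{Privacy.} The first term of \eqref{eq:loss} does not involve the data; at its kinks, use any fixed choice of subgradient. So from any starting point and for arbitrary examples in $\calD$, the private data enter the step only through the additive term $(\gamma^3\bar x_{priv},\bar y_{priv})$. Replacing one example moves this term by at most $2\sqrt2/p^2\le3/p^2$ in Euclidean norm. By Lemma~\ref{lem:gauss} with $\Delta=3/p^2$, the step is $(1,2^{-p})$-DP, and hence $(1,\delta)$-DP for all $\delta\ge2^{-p}$.

\emph{Risk.} The vector $w'$ is nonnegative and supported on marked cells, so
\[
F_s(w')=\max\{1-\|w'\|_1/p^4,\ 0\}\le\gamma.
\]
The noise increases $F_s$ by at most $2\|\xi_w\|_1/p^4$, which has expectation at most $2\sigma$. The coordinate $z'+\xi_z$ has mean $\gamma v$ and variance at most $\gamma/p^2+\sigma^2$. By \eqref{eq:excess},
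\[
\Risk(\calA_{mixed},\tau_{s,v})\le\gamma+2\sigma+\frac1{\gamma p^2}+\frac{\sigma^2}{\gamma^2}
=\frac1{2p}+\frac{18}{p^{3/2}}+\frac2p+\frac{324}p\le\frac{345}p.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ood}}\label{app:ood}

The private distributions are unchanged, so the bounds for $\calA_{priv}$ still hold. The public dataset now has law $\tau_{s,0}^{n_{pub}}$ without any conditioning, so \eqref{eq:pub} holds for $\calA_{pub}$ with right-hand side $1/4$. Choosing $s$ and $v$ as before proves (1). The proof of (2) used the public data only through the fact that $\bar x_{pub}$ is a probability vector on the marked cells, and this is true for every $n_{pub}\ge1$. \qed

\end{document}
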